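\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title{\bf Null controllability in a prescribed time for one-dimensional quasilinear parabolic equations via multiplicative controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to bring to rest the uniformly parabolic equation $y_t-(a(y)y_x)_x=1_\omega u\,(g(y)-g(\Theta))$ on $(0,1)$ by a bounded multiplicative control $u$ acting on an interior interval $\omega$. The function $g$ is strictly increasing and locally Lipschitz, with arbitrary growth, and the ambient temperature $\Theta$ is of class $C^{2,1}$ and nowhere zero. We prove that all initial states in $H^1_0(0,1)$ are null controllable at a given time $T$ if and only if $\Theta$ is neither a subsolution nor a supersolution of the free equation in $\omega\times(0,T)$. For constant $\Theta$ there is therefore a waiting time, and we find its order. It is
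$$\frac1{n+\log^+(1/R)}+\frac{\log^+R}{n^2},$$
where $R|\Theta|$ is the size of the initial state $y_0$ outside $\omega$ and $n-1$ is the number of times that $y_0$ crosses $\Theta$. The upper bound counts the crossings in $\omega$. The lower bound counts all of them, and its constant depends on the length of an interval outside $\omega$ on which $y_0$ has that size. Both bounds rest on a Harnack inequality for sign-changing solutions of equations with measurable coefficients.
\end{abstract}

\section{Introduction and main results}
The subject of this paper is the time required for the exact null control of the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\cP y:=y_{t}-(a(y)y_x)_x=1_\omega u(g(y)-\theta), &(x,t)\in Q_T,
\\[2mm]
y(0,t)=y(1,t)=0, &t\in(0,T),
\\[2mm]
y(x,0)=y_0(x), &x\in(0,1),
\end{array}\right.
\end{equation}
where $Q_T=(0,1)\times(0,T)$, $\omega=(\alpha,\beta)$ with $0<\alpha<\beta<1$, and $y_0\in H^1_0(0,1)$. We call $y_0$ \emph{null controllable at time $T$} if, for some $u\in L^\infty(Q_T)$, the problem \eqref{sys} has a bounded solution with $y(\cdot,T)=0$. We always assume that
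\begin{gather}
a\in C^2(\mathbb R),\qquad 0<\rho\le a(s)\le\kappa\quad\forall s\in\mathbb R,\label{ha}\\
g\ \mbox{is strictly increasing and locally Lipschitz},\qquad \theta=g(\Theta),\label{hg}
\end{gather}
and we put $A(s)=\int_0^sa(r)dr$. The function $\Theta(x,t)$ is the temperature of the surrounding medium. Newton's law corresponds to $g(s)=s$ and the Stefan--Boltzmann law to $g(s)=|s|^3s$. No sign condition is imposed on $u$.

For quasilinear equations with an additive control, local null controllability was proved in \cite{Be,FNNV} in one dimension and in \cite{LZ} in several dimensions. Multiplicative controls obeying Newton's law are studied in \cite{LLG} and in the monograph \cite{K}. Recently, Huang, Lei, Ma and Yin \cite{HLMY} showed that every initial state of \eqref{sys} is null controllable at some large time, provided that $g(0)=0$ and $|\theta|$ is bounded away from zero. Their control is switched off until the solution has become small. They also consider the least time $T^*(\sigma)$ under the constraint $|u|\le\sigma$. Their results leave open whether the long horizon is a feature of the method or of the system, and what governs the quantity
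$$
T_*(y_0):=\inf\{T>0;\ y_0\ \mbox{is null controllable at time}\ T\}=\lim_{\sigma\to\infty}T^*(\sigma).
$$

One cause of a waiting time is known. A one-sided constraint on the state or on the control produces a positive minimal time; see \cite{LTZ} for the heat equation, \cite{PZ} for semilinear equations and \cite{NC} for quasilinear ones. Such a constraint is present in \eqref{sys} when $\Theta$ is constant and $y_0$ lies on one side of it. For $\Theta=0$ and $y_0\ge0$ it destroys controllability from a fixed region, which is the reason for the mobile supports used in \cite{Liu}. Sign-changing states are treated in \cite{CK,CFK}, where a control acting on the whole interval steers them approximately to targets with the same sign pattern. None of these works gives the control time of \eqref{sys} for general data.

Our first result identifies the ambient temperatures for which the horizon can be prescribed independently of the initial state.

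\begin{theorem}\label{T1}
Assume \eqref{ha} and \eqref{hg}. Let $T>0$, and let $\Theta\in C^{2,1}(\overline\omega\times[0,T])$ be nowhere zero. Then every $y_0\in H^1_0(0,1)$ is null controllable at time $T$ if and only if
\begin{equation}\label{crit}
\Theta_t-(a(\Theta)\Theta_x)_x\ \ \mbox{takes both positive and negative values in}\ \omega\times(0,T).
\end{equation}
\end{theorem}

\begin{remark}
If $\Theta=\Theta(t)$, then \eqref{crit} says that $\Theta$ is not monotone on $[0,T]$. If $\Theta=\Theta(x)$, it says that $A(\Theta)$ is neither convex nor concave on $\omega$, and then data of any size are null controllable in any time. Thus the long horizon in \cite{HLMY} cannot be avoided for constant $\Theta$, but an arbitrarily small smooth perturbation of $\Theta$ removes it.
\end{remark}

We next measure the waiting time for constant $\Theta$. For a function $f$ on an interval $I$, let $N(f;I)$, or simply $N(f)$, be the supremum of the integers $n$ for which $f$ takes nonzero values of alternating signs at some points $x_1<\dots<x_n$ of $I$. Thus $N(0)=0$, and otherwise $N(f)-1$ is the number of sign changes of $f$. Define
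$$
\Psi(n,R)=\frac1{n+\log^+(1/R)}+\frac{\log^+R}{n^2}.
$$

\begin{theorem}\label{T2}
Assume \eqref{ha} and \eqref{hg}, and let $\Theta\neq0$ be constant. There exist $C=C(\rho,\kappa,\omega)$ and $c=c(\rho,\kappa)>0$ such that the following holds for all $y_0\in H^1_0(0,1)$, all $R>0$ and all integers $n\ge1$.

{\rm(i)} If $N(y_0-\Theta;\omega)\ge n$ or $n=1$, and if $|y_0|\le R|\Theta|$ outside $\omega$, then
$$T_*(y_0)\le C\,\Psi(n,R).$$

{\rm(ii)} If $N(y_0-\Theta;(0,1))\le n$, and if $R|\Theta|/2\le|y_0|\le R|\Theta|$ on an interval of length $\ell$ disjoint from $\omega$, then
$$T_*(y_0)\ge c\,\ell^2\,\Psi(n,R).$$
In particular, if $y_0-\Theta$ changes sign finitely often, then $T_*(y_0)=0$ if and only if $y_0$ vanishes outside $\omega$.
\end{theorem}

\begin{remark}
Fix the restriction of $y_0$ to $(0,1)\setminus\omega$, not identically zero and with finitely many crossings of $\Theta$. Then $T_*(y_0)$ is comparable to $1/n$, where $n-1$ is the number of crossings in $\omega$. The positions and amplitudes of these oscillations do not affect the order of $T_*$, and neither does $g$.
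\end{remark}

\begin{remark}
We assume more than \cite{HLMY} about $g$, $\theta$ and $\omega$, and we claim no regularity of the controls beyond boundedness. The monotonicity of $g$ is not used in Theorem \ref{T2}(ii) or in the necessity of \eqref{crit}. No bounds on $a'$ and $a''$ are needed.
\end{remark}

Along the large trajectories that fast control requires, the coefficient $a(y)$ has no useful modulus of continuity. We therefore work with the linear equation
\begin{equation}\label{lin}
z_t-(b(x,t)z_x)_x=0,\qquad b\ \mbox{measurable},\quad \rho\le b\le\kappa .
\end{equation}
The lower bound in Theorem \ref{T2} follows from a Harnack inequality in which positivity is replaced by a bound on the number of sign changes at each time.

\begin{theorem}\label{T3}
There is $C=C(\rho,\kappa)$ with the following property. Let $z$ be a continuous solution of \eqref{lin} on $[-1,1]\times[0,T]$, and let $N(z(\cdot,t))\le n$ for all $t$, where $n\ge1$ is an integer. Then, at every point of this rectangle,
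\begin{equation}\label{harn}
\min\{1-|x|,\sqrt{nt}\}^{Cn}\,|z(x,t)|\le e^{C(n+n^2T)}\max_{[-1,1]}|z(\cdot,T)|.
\end{equation}
\end{theorem}

Nothing is assumed about the lateral values of $z$, which may change sign arbitrarily often. This matters for \eqref{sys}, where one nodal curve may cross $\partial\omega$ many times.

A relation between growth and sign changes is classical for harmonic functions in the plane; see \cite{NPS}. Our proof combines Sturm's argument, in the form used by Matano \cite{Ma}, with the determinants of Karlin and McGregor \cite{KM}. Such determinants were recently applied to additive control by Zhu \cite{Zhu}, for the heat equation with a bounded potential, and by L\"u and Wang \cite{LW}, for the cubic heat equation. In both papers the principal part has constant coefficients. Our Proposition \ref{interp} is the analogue for \eqref{lin} of \cite[Lemma 4.1]{Zhu}, with observation on an interval; for measurable coefficients independent of time, see \cite{AE}. We pass from that inequality to impulse controls by duality, as in \cite{PWX}, and iterate in the manner of Lebeau and Robbiano \cite{LR}. The idea of moving the points of sign change by a multiplicative control comes from \cite{CK,CFK}. We carry it out by a feedback law and barriers.

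Section 2 contains the estimates for \eqref{lin} and the proof of Theorem \ref{T3}. In Section 3 we construct impulse controls with few sign changes and obtain an explicit radius of local null controllability. Theorem \ref{T1} is proved in Section 4 and Theorem \ref{T2} in Section 5.

\section{Estimates for sign-changing solutions of parabolic equations}
Solutions are weak solutions of locally finite energy. We write $z(t)=z(\cdot,t)$ and denote the $L^p$-norm in $x$ by $\|\cdot\|_p$. In this section constants depend only on $\rho$ and $\kappa$, unless otherwise stated.

We use the following classical facts about \eqref{lin}; see \cite{Ar,LSU,Mo}. The maximum principle holds, and nonnegative solutions satisfy Moser's scale-invariant Harnack inequality. A solution with zero lateral values, called a \emph{Dirichlet solution}, is continuous for $t>0$, and also at $t=0$ if $z(0)$ is continuous and vanishes at the endpoints. On $(0,1)$ it satisfies, for some $\gamma\in(0,1)$,
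\begin{equation}\label{nash}
\|z(t)\|_\infty\le Ct^{-1/(2p)}\|z(0)\|_p\quad(p=1,2),\qquad \|z(t)\|_{C^\gamma}\le C(1+1/t)\|z(0)\|_2 .
\end{equation}
If $b_k\to b$ a.e., the Dirichlet solutions with a fixed datum converge in $C([0,T];L^2)$ by the energy estimate, and hence uniformly in $x$ for each $t>0$.

Finally, let $z$ be a continuous solution on $[-\delta,\delta]\times[0,t]$ with $z(0)\le0$ and $z\le K$, where $K\ge0$. Then
\begin{equation}\label{gauss}
z(x,t)\le C_0Ke^{-c_0\delta^2/t}\qquad\mbox{for}\ |x|\le\delta/2.
\end{equation}
Indeed, we may suppose that $t/\delta^2$ is small. Extend $b$ to $\mathbb R$, and let $H$ solve the Cauchy problem with a datum between $0$ and $1$, equal to $0$ for $|x|\le2\delta/3$ and to $1$ for $|x|\ge3\delta/4$. The fundamental solution has integral $1$ and is at most $Ct^{-1/2}e^{-c|x-\xi|^2/t}$ by \cite{Ar}. Hence $H\ge1/2$ on the lateral sides, so that $z\le2KH$, and the same bound gives \eqref{gauss}.

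We recall the proof of Sturm's theorem, since the arcs appearing in it will be used again.

\begin{lemma}\label{sturm}
Let $z$ be a continuous solution of $z_t-(bz_x)_x=Vz$ on $\overline I\times[0,t]$, with $V$ bounded. If $z$ is constant on each lateral side, then $N(z(t))\le N(z(0))$.
\end{lemma}
{\bf Proof.} Every component $G$ of $\{z\ne0\}$ meets the bottom of the rectangle. Otherwise $G$ would also avoid the lateral sides, and testing the equation with $z1_G$, or rather with $\sgn z\,(|z|-\eps)_+1_G$ and letting $\eps\to0$, would give $z=0$ on $G$ by Gronwall's inequality. Thus each point of the top at which $z\neq0$ is joined to the bottom by an arc on which $z$ keeps its sign. Arcs of opposite signs are disjoint, and the feet of disjoint arcs come in the same order as their upper ends. \hfill$\Box$

\medskip
For $\eps>0$ put $f^{[\eps]}=\sgn f\,(|f|-\eps)_+$, so that $|f-f^{[\eps]}|\le\eps$.

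\begin{lemma}\label{decay}
Let $z$ be a Dirichlet solution of \eqref{lin} on $(0,1)$. If $N(z(t)^{[\eps]})\ge n\ge1$, then
$$\eps\le Ct^{-1/4}e^{-\rho n^2t}\|z(0)\|_2 .$$
\end{lemma}
{\bf Proof.} Let $z(t)$ alternate at $x_1<\dots<x_n$, with $|z(x_i,t)|>\eps$. Let $G_i$ be the component of $\{z\ne0\}$ in $[0,1]\times[t/4,t]$ containing $(x_i,t)$. These components are distinct: an arc in $G_i$ from $(x_i,t)$ to $(x_j,t)$, $j>i+1$, would meet the arc that joins $(x_{i+1},t)$ to the bottom.

Let $\ell_i(s)>0$ be the measure of the section of $G_i$ at time $s$. Since $\sum\ell_i\le1$, some $\ell_i$ has mean value at most $1/n$ on $(t/4,3t/4)$. Jensen's inequality gives $\int_{t/4}^{3t/4}\ell_i^{-2}ds\ge n^2t/2$. For $v=|z|1_{G_i}$, the energy identity and Poincar\'e's inequality yield
$$\frac{d}{ds}\|v(s)\|_2^2\le-2\rho\pi^2\ell_i(s)^{-2}\|v(s)\|_2^2 .$$
Hence $\|v(3t/4)\|_2\le e^{-\rho n^2t}\|z(0)\|_2$. Since $v$ is a subsolution and $v(x_i,t)>\eps$, the conclusion follows from \eqref{nash}. \hfill$\Box$

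\medskip
The next proposition is the main estimate of the paper.

\begin{proposition}\label{key}
Let $n\ge1$ be an integer and $\tau=1/n$. Let $z$ be a continuous Dirichlet solution of \eqref{lin} on $\overline I\times[0,2\tau]$, where $I\supset[-3,3]$ is a bounded open interval, and let $N(z(0))\le n$. Then, for every closed interval $J\subset[-1,1]$ of length $\ell\in(0,1]$,
$$|z(0,\tau)|\le e^{Cn}\max_J|z(2\tau)|,\qquad C=C(\rho,\kappa,\ell).$$
\end{proposition}
{\bf Proof.} By approximation we may take $b$ smooth. We may also suppose that $m=z(0,\tau)>0$. As in Lemma \ref{sturm}, an arc $\Gamma$ in $\{z>m/2,\ t\le\tau\}$ joins $(0,\tau)$ to a point $(\xi,0)$. After a reflection in $x$, we may assume that $\xi\ge0$.

Choose $\eps\in(0,1)$ with $z(\tau)>m/2$ on $[0,\eps]$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ for $x\le0$ and $\chi=1$ for $x\ge\eps$. Denote the Dirichlet evolution operator by $U(t,s)$, and set
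$$\mathcal K=U(2\tau,\tau)\,\chi\,U(\tau,0).$$

\emph{Step 1.} We claim that
\begin{equation}\label{rouche}
N(z(2\tau)+\mathcal Kf)\le n\qquad\mbox{if}\ f\in C_c(-2,-1),\ |f|\le m/2 .
\end{equation}
Put $v=z+U(\cdot,0)f$ and $F=z(\tau)+\chi U(\tau,0)f$. Both $z$ and $v$ are positive on $\Gamma$. Moreover, $F=z(\tau)$ for $x\le0$, $F>0$ on $[0,\eps]$, and $F=v(\tau)$ for $x\ge\eps$.

Take a sequence of points at which $F$ alternates. We may suppose that it contains $0$, after adding $0$ or substituting it for a neighbouring point at which $F>0$. Join the points on the left of $0$ to the bottom by arcs of constant sign for $z$. Join $0$ by $\Gamma$, and the points on its right by arcs of constant sign for $v$. Consecutive arcs are disjoint, so their feet are in the same order. The feet of the arcs for $v$ lie to the right of $\xi$, where $v(0)=z(0)$. Hence $z(0)$ alternates at the feet, and $N(F)\le n$. Lemma \ref{sturm} on $[\tau,2\tau]$ now gives \eqref{rouche}.

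\emph{Step 2.} Put $k=2n$ and $r=\ell/(4k)$. Let $q(t)$ be affine on $[0,\tau]$ and on $[\tau,2\tau]$, with $q(0)=-2$, $q(\tau)=1$ and $q(2\tau)=\min J$. Set $q_i=q+(4i-2)r$ for $1\le i\le k$. The tubes $\{|x-q_i(t)|<r\}$ are disjoint, and their sections at times $0$, $\tau$, $2\tau$ lie in $(-2,-1)$, $(1,2)$, $J$, respectively. Let $f_i$ be smooth and supported in the base of the $i$th tube, with $0\le f_i\le1$ and $f_i=1$ for $|x-q_i(0)|\le r/2$. We claim that the matrix $G_{ij}=(\mathcal Kf_j)(q_i(2\tau))$ satisfies
\begin{equation}\label{det}
\det G\ge e^{-Cn^2}.
\end{equation}

Let $W_j(t)=U(t,0)f_j$ for $t<\tau$ and $W_j(t)=U(t,\tau)\chi U(\tau,0)f_j$ for $t\ge\tau$. On the set $\{x_1<\dots<x_k\}\subset I^k$, the function $\Delta=\det(W_j(x_i,t))$ solves
\begin{equation}\label{km}
\Delta_t=\sum_{i=1}^k\partial_{x_i}\big(b(x_i,t)\partial_{x_i}\Delta\big),\qquad t\ne\tau,
\end{equation}
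and vanishes on the boundary. It equals $\prod f_i(x_i)$ at $t=0$, and at $t=\tau$ it is multiplied by $\prod\chi(x_i)$. Therefore $\Delta\ge0$.

Let $v_i$ solve \eqref{lin} in the $i$th tube, with datum $f_i$ and zero lateral values. The function $\prod v_i(x_i,t)$ solves \eqref{km} in the product of the tubes and vanishes on its lateral boundary. Since $\chi=1$ on $(1,2)$, comparison on the two time intervals gives $\Delta\ge\prod v_i$ there.

Note that $r|q'|\le3/8$. Hence the $i$th tube contains the part of each rectangle $\{|x-q_i(s)|\le r/2,\ |t-s|\le r^2\}$ with $0\le t\le2\tau$. By \eqref{gauss} applied to $1-v_i$, we have $v_i(q_i(t),t)\ge1/2$ for $t\le cr^2$. A chain of at most $C\tau/r^2\le Cn$ applications of Moser's inequality along the axis of the tube gives $v_i(q_i(2\tau),2\tau)\ge e^{-Cn}$. This proves \eqref{det}.

\emph{Step 3.} Let $M_j>0$ be the largest modulus of a $j\times j$ minor of $G$. The entries of $G$ are nonnegative and each row has sum at most $1$, so $M_j\le1$ by Hadamard's inequality. Thus $M_n/M_{2n}\le e^{Cn^2}$, and there is $j\in\{n+1,\dots,2n\}$ with $M_{j-1}/M_j\le e^{Cn}$. By Cramer's rule, the inverse of a submatrix realizing $M_j$ has entries of modulus at most $e^{Cn}$.

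Consequently, there is a linear combination $f$ of the $f_i$ with $|f|\le m/2$ such that $\mathcal Kf$ takes the values $\pm m/(4ne^{Cn})$ alternately at $j>n$ points of $J$. By \eqref{rouche}, this forces $\max_J|z(2\tau)|\ge m/(4ne^{Cn})$. \hfill$\Box$

\begin{corollary}\label{loc}
There are $C_1,c_1>0$ with the following property. Let $L\ge4$, $d>0$ and $\tau=d^2/n$. Let $z$ be a continuous solution of \eqref{lin} on $Q=\{|x-x_0|\le Ld,\ |t-t_0|\le\tau\}$ with $N(z(t_0-\tau))\le n$. Then, for every closed interval $J\subset[x_0-d,x_0+d]$ of length $d/2$,
\begin{equation}\label{locin}
|z(x_0,t_0)|\le e^{C_1n}\Big(\max_J|z(t_0+\tau)|+e^{-c_1L^2n}\max_Q|z|\Big).
\end{equation}
\end{corollary}
{\bf Proof.} By scaling we take $d=1$, $x_0=0$ and $t_0=\tau$. Let $\zeta\in C_c(-L,L)$, with $0\le\zeta\le1$ and $\zeta=1$ on $[-L/2,L/2]$. Apply Proposition \ref{key} to the Dirichlet solution $\tilde z$ on $(-L,L)$ with datum $\zeta z(0)$. By \eqref{gauss}, $|z-\tilde z|\le2C_0e^{-c_0L^2n/8}\max_Q|z|$ for $|x|\le1$. \hfill$\Box$

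\medskip
{\bf Proof of Theorem \ref{T3}.} Put $C_2=C_1+2$, and fix $L\ge4$ with $c_1L^2\ge C_1+(5L+24)C_2+1$. Set
$$p=5LC_2n,\qquad\Lambda=96L^2C_2n^2,\qquad\delta_L(x,t)=\min\{1-|x|,L\sqrt{nt}\}.$$
Suppose that $z\not\equiv0$, and let $\delta_L^pe^{\Lambda t}|z|$ attain its maximum at $(x_0,t_0)$. By symmetry we take $x_0\ge0$. Write
$$m=|z(x_0,t_0)|,\qquad\delta=\delta_L(x_0,t_0),\qquad d=\frac\delta{2L},\qquad\tau=\frac{d^2}n .$$
Then $\tau\le t_0/4$ and $\Lambda\tau=24C_2n\delta^2$. With $Q$ as in Corollary \ref{loc}, we have $\delta_L\ge\delta/2$ on $Q\cap\{t\le T\}$, so $|z|\le2^pe^{\Lambda\tau}m$ there. By the choice of $L$,
\begin{equation}\label{absorb}
e^{C_1n}e^{-c_1L^2n}\max_{Q\cap\{t\le T\}}|z|\le m/2 .
\end{equation}

Assume first that $t_0+\tau\le T$, and take $J=[x_0-d,x_0-d/2]$. If $\delta\le1/2$, then $1-|x|\ge\delta+d/2$ on $J$ and $L\sqrt{n(t_0+\tau)}\ge\sqrt5\,\delta/2\ge\delta+d/2$. Hence
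$$\max_J|z(t_0+\tau)|\le\Big(1+\frac1{4L}\Big)^{-p}m\le e^{-C_2n}m .$$
If $\delta>1/2$, then $\delta_L\ge\delta-d$ on $J\times\{t_0+\tau\}$ and $\Lambda\tau\ge6C_2n$. Hence
$$\max_J|z(t_0+\tau)|\le\Big(1-\frac1{2L}\Big)^{-p}e^{-\Lambda\tau}m\le e^{-C_2n}m .$$
In both cases \eqref{locin} and \eqref{absorb} give $m\le2e^{-2n}m$, which is impossible.

Therefore $\tau':=T-t_0<\tau$. If $\tau'>0$, we apply Corollary \ref{loc} with $\tau'$ and $d'=\sqrt{n\tau'}<d$. Using \eqref{absorb}, we get $m\le2e^{C_1n}\|z(T)\|_\infty$, and this is obvious if $\tau'=0$. Thus $\delta_L^p|z|\le2e^{C_1n+\Lambda T}\|z(T)\|_\infty$ everywhere, which implies \eqref{harn}. \hfill$\Box$

\section{Cost and oscillation estimates of control functions}
Let $J$ be the closed middle third of $\omega$. The constants in this section depend only on $\rho$, $\kappa$ and $\omega$.

We denote by $S(t)$ the solution operator of $\cP y=0$ with zero boundary values. It is a contraction in $L^1(0,1)$ (see \cite{V}). Its trajectories solve \eqref{lin} with $b=a(y)$, so they satisfy \eqref{nash}. It follows that
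\begin{equation}\label{cont}
S(t)\ \mbox{is continuous from the $L^1$-norm to the $L^\infty$-norm for each}\ t>0 .
\end{equation}
We also recall that a bounded solution of $\cP y=F(x,t,y)$ is of class $C^{2,1}$ in the interior of any region where $F$ is locally Lipschitz \cite[Chapter V]{LSU}.

\begin{proposition}\label{interp}
Let $T>0$ and $\mu\ge1+1/T$. Every Dirichlet solution of \eqref{lin} on $(0,1)$ satisfies
$$\|z(T)\|_2\le e^{C\mu}\|z(T)\|_{L^2(J)}+e^{-\mu}\|z(0)\|_2 .$$
\end{proposition}
{\bf Proof.} Let $\|z(0)\|_2=1$. Put $n=\lceil B\mu\rceil$ and $\tau=1/(9n)$, where $B\ge1$ will be fixed below. Then $s=T-2\tau\ge T/2$. By Lemma \ref{decay}, $N(z(s)^{[\eps]})\le n$ for $\eps=C\mu e^{-\rho n^2T/2}$.

Let $v$ be the Dirichlet solution with $v(s)=z(s)^{[\eps]}$, so that $|v-z|\le\eps$ for $t\ge s$. Extend $v$ by odd reflections, and $b$ by even reflections, to $(-4,5)$. The extension satisfies $N(v(s))\le9n$. Proposition \ref{key}, centred at an arbitrary point of $[0,1]$, gives
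$$\|v(T)\|_\infty\le\|v(T-\tau)\|_\infty\le e^{Cn}\max_J|v(T)| .$$
Hence $\|z(T)\|_2\le e^{Cn}(\max_J|z(T)|+2\eps)$, with $C$ independent of $B$. Since $nT\ge B$ and $n\ge B\mu$, we can fix $B$ so that $2e^{Cn}\eps\le e^{-\mu}/2$. Finally, by \eqref{nash},
$$\max_J|z(T)|\le r^{-1/2}\|z(T)\|_{L^2(J)}+C\mu r^\gamma\qquad\mbox{for}\ 0<r\le|J| .$$
It remains to take $r=|J|e^{-B'\mu}$ with a sufficiently large constant $B'$. \hfill$\Box$

\medskip
We now show that one impulse with few sign changes makes the nonlinear solution small.

\begin{proposition}\label{imp}
There is $C_3\ge1$ with the following property. Let $T>0$, $\mu\ge1+1/T$, $R>0$ and $\|Y_0\|_\infty\le R$. Then there is a function $h$, continuous on $J$ and zero outside $J$, such that
\begin{equation}\label{impin}
\|h\|_\infty\le e^{C_3\mu}R,\qquad N(h)\le C_3\sqrt{\mu/T},\qquad\|S(T)(Y_0+h)\|_\infty\le e^{-\mu}R .
\end{equation}
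\end{proposition}
{\bf Proof.} It is enough to prove the statement with the last inequality replaced by
\begin{equation}\label{l1}
\|S(T)(Y_0+h)\|_1\le3e^{-\mu}R .
\end{equation}
Indeed, one then applies this weaker statement with $T/2$ and a large constant multiple of $\mu$, and uses \eqref{nash} on $(T/2,T)$.

Given $\tilde Y\in L^2(Q_T)$, let $U=U(T,0)$ be the evolution operator for $b=a(\tilde Y)$. Its adjoint $U^*$ is the evolution operator for $b(x,T-t)$. By Proposition \ref{interp}, with $K=e^{C\mu}$ and $\eps=e^{-\mu}$,
$$\|U^*\psi\|_2^2\le2E(\psi),\qquad E(\psi):=K^2\|1_JU^*\psi\|_2^2+\eps^2\|\psi\|_2^2,$$
for all $\psi\in L^2(0,1)$. Define
$$\psi=(K^2U1_JU^*+\eps^2)^{-1}UY_0,\qquad\tilde h=-K^21_JU^*\psi .$$
Then $U(Y_0+\tilde h)=\eps^2\psi$ and $E(\psi)=(Y_0,U^*\psi)\le R\sqrt{2E(\psi)}$. Thus $\eps\|\psi\|_2\le2R$, and
\begin{equation}\label{hum}
\|U(Y_0+\tilde h)\|_2\le2\eps R,\qquad\|K^2\psi\|_2\le e^{C\mu}R .
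\end{equation}

Consider the map $\tilde Y\mapsto U(\cdot,0)(Y_0+\tilde h)$ of $L^2(Q_T)$ into itself. Its range is bounded in $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$, hence relatively compact. If $\tilde Y_k\to\tilde Y$ a.e., the corresponding operators $U_k$ and $U_k^*$ converge strongly. So do the inverses in the definition of $\psi$, because their norms are at most $\eps^{-2}$. The map is therefore continuous, and Schauder's theorem provides a fixed point. At this point $U(Y_0+\tilde h)=S(T)(Y_0+\tilde h)$.

Take $h=\tilde h^{[\eps R]}$. Then \eqref{l1} follows from \eqref{hum} and the $L^1$-contraction. On $J$, the function $\tilde h$ is the value at time $T$ of a Dirichlet solution with datum $-K^2\psi$. Hence \eqref{nash} gives $\|h\|_\infty\le e^{C\mu}R$. If $N(h)\ge m\ge1$, Lemma \ref{decay} gives $\eps R\le C\mu e^{-\rho m^2T}e^{C\mu}R$, so that $m^2T\le C\mu$. \hfill$\Box$

\begin{proposition}\label{small}
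There is $C_4\ge1$ with the following property. Let $\Theta$ be continuous, with $|\Theta|\ge\theta_0>0$ on $\overline\omega\times[0,T]$. Then every $y_0\in H^1_0(0,1)$ with $\|y_0\|_\infty\le\theta_0e^{-C_4(1+1/T)}$ is null controllable at time $T$.
\end{proposition}
{\bf Proof.} Put $B=C_3+2$, $q=1+1/B$ and $C_4=2B(B+1)$. For $k\ge0$ let
$$T_k=\frac{q^{-k}T}{2(B+1)},\qquad\mu_k=q^k\Big(1+\frac1{T_0}\Big),\qquad R_k=\theta_0e^{-B\mu_k}.$$
Then $\sum T_k=T/2$, $\mu_k\ge1+1/T_k$, $R_{k+1}=e^{-\mu_k}R_k$ and $\|y_0\|_\infty\le R_0$.

Let $Y(t)=S(t)y_0$ for $t<T/2$. Divide $[T/2,T)$ into consecutive intervals of lengths $T_k$. At the start of the $k$th interval, add to the current state the impulse given by Proposition \ref{imp} for $(T_k,\mu_k,R_k)$, and then let $Y$ evolve by $S$. By induction, $|Y|\le R_k$ just before this impulse. On the $k$th interval,
$$|Y|\le2e^{C_3\mu_k}R_k=2\theta_0e^{-2\mu_k}\le\theta_0/2 .$$
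Set $Y=0$ for $t\ge T$. The bounds just obtained are square summable, so $Y$ has finite energy and tends uniformly to zero as $t\to T$. Thus $Y$ is a bounded solution of $\cP Y=0$ for $t>0$ outside $J\times[T/2,T]$, and is of class $C^{2,1}$ there.

Take smooth functions $\chi(x)$ and $\eta(t)$ with values in $[0,1]$, such that $\chi\in C_c^\infty(\omega)$, $\chi=1$ near $J$, $\eta=0$ near $0$ and $\eta=1$ for $t\ge T/4$. The function $y=(1-\chi\eta)Y$ joins $y_0$ to $0$, and $\cP y$ is bounded and supported in $\omega$. Since $|y|\le\theta_0/2$, the quantity $|g(y)-g(\Theta)|$ has a positive lower bound. The required control is $u=\cP y/(g(y)-g(\Theta))$. \hfill$\Box$

\begin{remark}
Since $\theta_0$ is arbitrary, the function $\cP y$ above is a bounded additive null control for any datum and any $T>0$. The waiting time in Theorem \ref{T2} is thus due entirely to the multiplicative form of the control.
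\end{remark}

\section{Proof of Theorem 1.1}
In this section $\Theta$ is of class $C^{2,1}$. We realize the impulse of Proposition \ref{imp} approximately by a feedback. Given $w\in L^\infty(\omega\times(0,\tau))$ and $k>0$, let $y_k$ solve
\begin{equation}\label{fb}
\cP y_k=k1_\omega|g(y_k)-g(\Theta)|\,(w-z_k),\qquad z_k=y_k-\Theta,
\end{equation}
with datum $y_0$ and zero boundary values. The maximum principle gives
\begin{equation}\label{M}
|y_k|\le M:=\max\{\|y_0\|_\infty,\ \sup|\Theta|+\sup|w|\},\qquad|z_k|\le2M .
\end{equation}
Hence $y_k$ exists on $[0,\tau]$, whatever the growth of $g$. It solves \eqref{sys} with the bounded control $u=k\sgn(z_k)(w-z_k)$.

By a \emph{tube} we now mean a set $D=\{|x-q(t)|<r(t),\ t_1<t\le t_2\}$ whose closure lies in $\omega\times[0,\tau]$, where $q$ and $r>0$ are affine on $[t_1,t_2]$. The next two lemmas have mirror versions, obtained by changing the signs of $y$, $\Theta$ and $w$.

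\begin{lemma}\label{bar}
Let $w$ equal a constant $w_0$ on a tube $D$. Let $\psi\in C^{2,1}(\overline D)$ satisfy $\psi<w_0$ on $\overline D$, $\psi<z_k$ on the parabolic boundary of $D$ for all $k$, and $\cP(\Theta+\psi)<0$ on $\{\psi=0\}$. Then $z_k>\psi$ on $\overline D$ for all large $k$.
\end{lemma}
{\bf Proof.} The function $H=|g(\Theta+\psi)-g(\Theta)|(w_0-\psi)$ is continuous and nonnegative, and it vanishes only where $\psi=0$. By compactness, $\cP(\Theta+\psi)<kH$ on $\overline D$ for large $k$. At a first point of contact between $z_k$ and $\psi$ we would have $kH=\cP y_k\le\cP(\Theta+\psi)$, a contradiction. \hfill$\Box$

\begin{lemma}\label{tube}
Let $w$ equal a constant $w_0$ on a tube $D$, and let $X=(x_0,t_2)\in D$.

{\rm(i)} If $w_0\ge0$, then $\limsup_{k\to\infty}z_k(X)\le w_0$.

{\rm(ii)} If $w_0>0$, $t_1=0$ and $y_0>\Theta(\cdot,0)$ on the closed base of $D$, then $z_k(X)\to w_0$.

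{\rm(iii)} If $w_0>0$ and $\cP\Theta(X)<0$, then $z_k(X)>0$ for all large $k$.
\end{lemma}
{\bf Proof.} Let $\eta=B(|x-x_0|^4+|t-t_2|^2)$, with $B$ so large that $\eta>2M+1$ on the parabolic boundary of $D$. Let $\eps>0$ be small.

For (i), apply the mirror version of Lemma \ref{bar} to $\psi=w_0+\eps+\eta$, which has no zeros.

For (iii), apply Lemma \ref{bar} to $\psi=\eps-\eta$. As $\eps\to0$, the zero set of $\psi$ shrinks to $X$, where $\eta_t=\eta_x=\eta_{xx}=0$. So $\cP(\Theta+\psi)<0$ on this set for small $\eps$.

For (ii), put $\zeta=1-(x-q)^2/r^2$ and $\zeta_0=\zeta(X)/2\in(0,1/2]$. Let $m(t)$ be affine with values in $(0,w_0)$, such that $m(0)<y_0-\Theta(\cdot,0)$ on the closed base and $m(t_2)=w_0-\eps$. For any $\lambda>0$ there is $F\in C^2([0,1])$, vanishing only at $\zeta_0$, with
$$F\le1,\qquad F(2\zeta_0)=1,\qquad F(0)\min m<-2M,\qquad F'(\zeta_0)=1,\qquad F''(\zeta_0)=\lambda .$$
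Take $\psi=m(t)F(\zeta)$. On its zero set $\{\zeta=\zeta_0\}$, the derivative $\zeta_x$ does not vanish, and $\cP(\Theta+\psi)\le B'-\lambda\rho m\zeta_x^2$ with $B'$ independent of $\lambda$. For large $\lambda$, Lemma \ref{bar} applies and gives $z_k(X)>w_0-\eps$ for all large $k$. Together with (i), this proves (ii). \hfill$\Box$

\medskip
We call $h\in L^\infty(\omega)$ \emph{compatible with $y_0$} if there are points $\xi_1<\dots<\xi_m$ in $\omega$ and a partition of $\omega$ into consecutive intervals $\omega_1,\dots,\omega_m$ such that, a.e. in $\omega_j$, the function $h$ either vanishes or has the sign of $y_0(\xi_j)-\Theta(\xi_j,0)$. The point $\xi_j$ need not belong to $\omega_j$. In particular, $h$ is compatible if $h=0$ or if $N(h)<N(y_0-\Theta(\cdot,0);\omega)$.

\begin{lemma}\label{reset}
Let $h$ be compatible with $y_0$. Put $y_1=\Theta(\cdot,0)+h$ in $\omega$ and $y_1=y_0$ outside $\omega$. For every $\eps>0$ there are $\tau\in(0,\eps)$ and a bounded control such that \eqref{sys} has a bounded solution with $\|y(\tau)-y_1\|_1<\eps$.
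\end{lemma}
{\bf Proof.} By approximation in $L^1$, we may assume that $h=\sum w_i1_{I_i}$ is a compatible step function, where $w_i\ne0$ and $I_1,I_2,\dots$ are finitely many disjoint closed intervals in $\omega$, listed from left to right. Near the points $\xi_j$ we can choose disjoint closed intervals $I_1^0,I_2^0,\dots$, in the same order, such that $y_0-\Theta(\cdot,0)$ has the sign of $w_i$ on $I_i^0$.

The tubes with sections $(1-t/\tau)I_i^0+(t/\tau)I_i$ have disjoint closures. In \eqref{fb}, take $w=w_i$ in the $i$th tube and $w=0$ elsewhere. Apply Lemma \ref{tube}(ii) in these tubes and Lemma \ref{tube}(i) in small rectangles outside them, together with the mirror versions. We find that $z_k(\tau)\to h$ a.e. in $\omega$ as $k\to\infty$.

The bound $M$ in \eqref{M} is uniform in $k$ and in small $\tau$. Outside $\overline\omega$, the function $y_k$ solves an equation of the form \eqref{lin}. By \eqref{gauss} and the continuity of $y_0$, we have $y_k(x,\tau)\to y_0(x)$ as $\tau\to0$, uniformly in $k$, for each $x\in(0,1)\setminus\overline\omega$. By dominated convergence, it suffices to choose first $\tau$ small and then $k$ large. \hfill$\Box$

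\begin{proposition}\label{up}
There is $C_5=C_5(\rho,\kappa,\omega)$ with the following property. Let $|\Theta|\ge\theta_0>0$ on $\overline\omega\times[0,T]$. Let $R\ge1$ be such that $|\Theta(\cdot,0)|\le R\theta_0$ in $\omega$ and $|y_0|\le R\theta_0$ outside $\omega$. Suppose that $n=1$ or $1\le n\le N(y_0-\Theta(\cdot,0);\omega)$. If $T\ge C_5\Psi(n,R)$, then $y_0$ is null controllable at time $T$.
\end{proposition}
{\bf Proof.} Let $Y_0=\Theta(\cdot,0)$ in $\omega$ and $Y_0=y_0$ elsewhere. Put $T'=T/3$ and $\mu=\log(2R)+C_4(1+1/T')$. Proposition \ref{imp} gives $h$ with
$$\|S(T')(Y_0+h)\|_\infty\le\frac{\theta_0}2e^{-C_4(1+1/T')},\qquad N(h)^2\le C\Big(\frac{1+\log R}T+\frac1{T^2}\Big).$$
We have $1/T\le n/C_5$ and $(\log R)/T\le n^2/C_5$. For $C_5$ large, therefore, $N(h)<n$, and $h$ is compatible with $y_0$.

By Lemma \ref{reset} and \eqref{cont}, at some time $\tau<T'$ we can reach a state satisfying $\|S(T')y(\tau)\|_\infty\le\theta_0e^{-C_4(1+1/T')}$. We take $u=0$ on $(\tau,\tau+T')$, apply Proposition \ref{small} on $(\tau+T',\tau+2T')$, and take $u=0$ afterwards. \hfill$\Box$

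\medskip
{\bf Proof of Theorem \ref{T1}.} \emph{Sufficiency.} By continuity, $\cP\Theta$ takes its two signs at different times. By symmetry we may assume that
$$\cP\Theta(x_1,t_1)<0<\cP\Theta(x_2,t_2),\qquad x_1,x_2\in\omega,\quad0<t_1<t_2<T .$$
Put $\theta_0=\min|\Theta|$ and $M=\max\{\|y_0\|_\infty,\max|\Theta|+1\}$. Choose $n$ so large that $C_5\Psi(n,M/\theta_0)\le T-t_2$.

On $(0,t_1)$ we use \eqref{fb} with $w=1$. By Lemma \ref{tube}(iii), a large $k$ gives $y(t_1)>\Theta(t_1)$ on an interval $I_1\subset\omega$. Let $I_2\subset\omega$ be an interval on which $\cP\Theta(\cdot,t_2)>0$.

On $(t_1,t_2)$ take $n$ tubes with disjoint closures, whose bases lie in $I_1$ and whose tops lie in $I_2$. We use \eqref{fb} again, now starting at time $t_1$, with $w=1$ in the tubes and $w=-1$ elsewhere. For large $k$, Lemma \ref{tube}(ii) gives $y>\Theta$ at the centre of each top. The mirror version of Lemma \ref{tube}(iii) gives $y<\Theta$ at the midpoint of each gap between consecutive tops. Thus $N(y(t_2)-\Theta(t_2);\omega)\ge n$, while $|y(t_2)|\le M$ by \eqref{M}. Proposition \ref{up}, applied on $(t_2,T)$, brings this state to zero.

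\emph{Necessity.} Suppose that \eqref{crit} fails. By symmetry, let $\cP\Theta\ge0$ in $\omega\times(0,T)$. We extend $\Theta$ to a supersolution $\bar y$ on $Q_T$. Put $\nu=\pi/\alpha$ and $s=\sin\nu x$, and define $\bar y$ for $0\le x\le\alpha$ by
$$A(\bar y)=Z:=\frac x\alpha A(\Theta(\alpha,t))-Be^{-4\kappa\nu^2t}(s+s^2),\qquad B>0 .$$
Since $(s+s^2)_{xx}=\nu^2(2-s-4s^2)$, we have
$$a(\bar y)\cP\bar y=Z_t-a(\bar y)Z_{xx}\ge2\rho\nu^2Be^{-4\kappa\nu^2T}-B',\qquad Z_x(\alpha,t)\ge\nu Be^{-4\kappa\nu^2T}-B',$$
with $B'$ independent of $B$. Set $\bar y=\Theta$ in $\omega$, and make the reflected construction on $[\beta,1]$.

For large $B$, the function $A(\bar y)_x$ jumps downwards at $\alpha$ and at $\beta$, the inequality $\cP\bar y\ge0$ holds weakly in $Q_T$, and $\bar y(\alpha/2,T)<0$. Moreover, $\bar y$ vanishes at $x=0$ and $x=1$, and $1_\omega u(g(\bar y)-\theta)=0$ for every $u$.

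Take $y_0=\bar y(\cdot,0)\in H^1_0(0,1)$, and let $y$ be a bounded solution of \eqref{sys} for some $u\in L^\infty(Q_T)$. Testing the difference of the two relations with approximations of $1_{\{A(y)>A(\bar y)\}}$ gives
$$\frac d{dt}\int_0^1(y-\bar y)_+dx\le\int_{\omega\cap\{y>\bar y\}}u\,(g(y)-g(\bar y))dx\le B''\int_0^1(y-\bar y)_+dx$$
for some finite $B''$. Hence $y\le\bar y$, and $y(\alpha/2,T)<0$. So $y_0$ is not null controllable at time $T$. \hfill$\Box$

\section{Minimal control time}
Let $\Theta\ne0$ now be constant. Dividing $y$ by $|\Theta|$ changes $a$ and $g$ but preserves $\rho$ and $\kappa$, so we assume that $|\Theta|=1$.

\medskip
{\bf Proof of Theorem \ref{T2}.} (i) For $R\ge1$ this is Proposition \ref{up}. Let $R<1$ and $\lambda=\log(1/R)$. Proposition \ref{up}, used with $1$ in place of $R$, gives $T_*\le C_5/n$. This is sufficient if $\lambda\le n+2C_4+2$.

Otherwise put $T=2C_4/\lambda$, so that $eR\le e^{-C_4(1+1/T)}$. Since $|y_0(\alpha)|<1$, the function $h=-\Theta$ is compatible with $y_0$. The corresponding state $y_1$ in Lemma \ref{reset} vanishes in $\omega$, and so $\|S(T)y_1\|_\infty\le R$. By that lemma and \eqref{cont}, a state bounded by $eR$ can be reached in a time less than $2T$. Proposition \ref{small} then gives $T_*\le3T\le12C_4/(n+\lambda)$.

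\medskip
(ii) In this part constants depend only on $\rho$ and $\kappa$. Let $y$ be a bounded solution with $y(T)=0$. The function $z=y-\Theta$ equals $-\Theta$ on the lateral sides and solves $z_t-(a(y)z_x)_x=Vz$, where $V$ is bounded and vanishes outside $\omega$. By Lemma \ref{sturm}, $N(z(t))\le n$ for all $t$.

We restrict $z$ to the given interval and rescale this interval to $[-1,1]$, which multiplies time by $4/\ell^2$. Keeping the same notation, we must show that $T\ge c\Psi(n,R)$. We may assume that $R/2\le y(0)\le R$ on $[-1,1]$. Since $|z(T)|=1$, Theorem \ref{T3} gives
\begin{equation}\label{H}
\min\{1-|x|,\sqrt{nt}\}^p|z(x,t)|\le E,\qquad p=Cn,\quad E=e^{C(n+n^2T)}.
\end{equation}

\emph{Step 1.} We first remove the singularity of this bound at $t=0$. Let $(1-|x|)^p|z|$ attain its maximum at $(x_0,t_0)$, and put $\delta=1-|x_0|>0$ and $m=|z(x_0,t_0)|$. We have $|z|\le2^pm$ for $|x-x_0|\le\delta/2$, and $|z(0)|\le R+1$. By \eqref{gauss},
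$$m\le R+1+C_02^pe^{-c_0\delta^2/(4t_0)}m,$$
where the last term is absent if $t_0=0$. Fix $L\ge1$, independent of $n$, with $C_02^pe^{-c_0L^2n/4}\le1/2$. If $\delta\ge L\sqrt{nt_0}$, then $m\le2(R+1)$. If not, \eqref{H} gives $\delta^pm\le L^pE$. In either case,
$$|y|\le e^{Cn}(R+E)\qquad\mbox{on}\ [-1/2,1/2]\times[0,T].$$

\emph{Step 2.} Applying \eqref{gauss} to $R/2-y$, we obtain
$$y(0,t)\ge R/2-e^{Cn}(R+E)e^{-c_0/(4t)}.$$
Hence, for a small constant $c_2\in(0,1)$,
\begin{equation}\label{persist}
y(0,t)\ge R/4\qquad\mbox{for}\ t\le\min\{T,t_1\},\qquad t_1=\frac{c_2}{n+\log^+(E/R)} .
\end{equation}
Since $y(0,T)=0$, it follows that $T>t_1$. If $T\le1/n$, then $E\le e^{Cn}$, and therefore
\begin{equation}\label{low}
T\ge\frac c{n+\log^+(1/R)} .
\end{equation}
This inequality is obvious if $T>1/n$. It proves (ii) for $R\le1$.

\emph{Step 3.} Let $R>1$. By \eqref{low}, $n\le Cn^2T$. If $R>8E$, then $t_1=c_2/n$, and \eqref{persist} and \eqref{H} give
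$$R/8\le R/4-1\le|z(0,t_1)|\le c_2^{-p/2}E .$$
Thus $R\le e^{Cn}E\le e^{Cn^2T}$, whether or not $R>8E$. Hence $T\ge c(\log R)/n^2$. Together with \eqref{low}, this proves (ii).

\medskip
Finally, if $y_0$ vanishes outside $\omega$, we let $R\to0$ in (i) and find $T_*(y_0)=0$. If it does not, and if $N(y_0-\Theta)$ is finite, then (ii) applies with $R=\max_{[0,1]\setminus\omega}|y_0|$ and some $\ell>0$, so that $T_*(y_0)>0$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AE} G. Alessandrini and L. Escauriaza, Null-controllability of one-dimensional parabolic equations, ESAIM Control Optim. Calc. Var., 14 (2008), 284--293.
\bibitem{Ar} D. G. Aronson, Bounds for the fundamental solution of a parabolic equation, Bull. Amer. Math. Soc., 73 (1967), 890--896.
\bibitem{Be} M. Beceanu, Local exact controllability of the diffusion equation in one dimension, Abstr. Appl. Anal., 2003, 793--811.
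\bibitem{CFK} P. Cannarsa, G. Floridia and A. Y. Khapalov, Multiplicative controllability for semilinear reaction-diffusion equations with finitely many changes of sign, J. Math. Pures Appl., 108 (2017), 425--458.
\bibitem{CK} P. Cannarsa and A. Y. Khapalov, Multiplicative controllability for reaction-diffusion equations with target states admitting finitely many changes of sign, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), 1293--1311.
\bibitem{FNNV} E. Fern\'andez-Cara, D. Nina-Huam\'an, M. R. Nu\~nez-Ch\'avez and F. B. Vieira, On the theoretical and numerical control of a one-dimensional nonlinear parabolic partial differential equation, J. Optim. Theory Appl., 175 (2017), 652--682.
\bibitem{HLMY} J. Huang, P. Lei, Y. Ma and J. Yin, Null controllability of one-dimensional quasilinear parabolic equations via multiplicative controls, arXiv preprint, February 2026.
\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, Pacific J. Math., 9 (1959), 1141--1164.
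\bibitem{K} A. Y. Khapalov, Controllability of Partial Differential Equations Governed by Multiplicative Controls, Lecture Notes in Math. 1995, Springer, 2010.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations, 20 (1995), 335--356.
\bibitem{LLG} P. Lin, P. Lei and H. Gao, Bilinear control system with the reaction-diffusion term satisfying Newton's law, Z. Angew. Math. Mech., 87 (2007), 14--23.
\bibitem{Liu} L. Liu, Controllability of quasilinear parabolic equations under multiplicative mobile controls, arXiv:2605.09447.
\bibitem{LZ} X. Liu and X. Zhang, Local controllability of multidimensional quasi-linear parabolic equations, SIAM J. Control Optim., 50 (2012), 2046--2064.
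\bibitem{LTZ} J. Loh\'eac, E. Tr\'elat and E. Zuazua, Minimal controllability time for the heat equation under unilateral state or control constraints, Math. Models Methods Appl. Sci., 27 (2017), 1587--1644.
\bibitem{LW} Q. L\"u and Y. Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.
\bibitem{Ma} H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, J. Fac. Sci. Univ. Tokyo Sect. IA Math., 29 (1982), 401--441.
\bibitem{Mo} J. Moser, A Harnack inequality for parabolic differential equations, Comm. Pure Appl. Math., 17 (1964), 101--134.
\bibitem{NPS} F. Nazarov, L. Polterovich and M. Sodin, Sign and area in nodal geometry of Laplace eigenfunctions, Amer. J. Math., 127 (2005), 879--910.
\bibitem{NC} M. R. Nu\~nez-Ch\'avez, Controllability under positive constraints for quasilinear parabolic PDEs, arXiv:1912.01486.
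\bibitem{PWX} K. D. Phung, G. Wang and Y. Xu, Impulse output rapid stabilization for heat equations, J. Differential Equations, 263 (2017), 5012--5041.
\bibitem{PZ} D. Pighin and E. Zuazua, Controllability under positivity constraints of semilinear heat equations, Math. Control Relat. Fields, 8 (2018), 935--964.
\bibitem{V} J. L. V\'azquez, The Porous Medium Equation: Mathematical Theory, Oxford University Press, 2007.
\bibitem{Zhu} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.
\end{thebibliography}
\end{document}
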